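# Uniqueness of Optimal Trajectories and Sufficiency of the Maximum Principle in Smooth Parabolic and Mean Field Control

Claude

*Autonomous unpublished manuscript*

## Foreword

This paper treats Bolza problems for semilinear parabolic and Fokker–Planck equations with smooth data, unconstrained controls and a free end point. No convexity in the state is assumed. Under a priori bounds that hold in the standard examples, a Pontryagin extremal is shown to be globally optimal unless it meets the closure of the set of initial data having several optimal trajectories. Hence uniqueness of optimal trajectories, for all initial times and states, excludes shocks and makes the maximum principle sufficient. Under a strict Legendre condition, the same closure is the singular support of the value function, at intermediate times and suitably interior states.

The results apply to potential mean field games on the torus with smooth nonlocal couplings, nondegenerate individual noise and no common noise. If the minimizer is unique for all initial times and all initial measures of full support, then so is the equilibrium, and the master equation has a smooth solution at these measures. An example shows that smoothness may fail at a Dirac mass.

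## 1 Introduction

We study the Hamilton-Jacobi equation

$$-\frac{\partial V}{\partial t}+\langle Ax,\nabla V\rangle+H(x,-\nabla V)=0,\qquad V(T,\cdot)=\varphi \tag{1}$$

in a Hilbert space, where $A\ge 0$ is self-adjoint with compact resolvent. A model problem leading to (1) is

$$\text{minimize }\int_s^T\Big(l(x(t))+\frac12\|u(t)\|^2\Big)dt+\varphi(x(T)) \tag{2}$$

subject to

$$x'+Ax=f(x)+Bu,\qquad x(s)=y. \tag{3}$$

Another is the optimal control of a Fokker–Planck equation, known as mean field control. The characteristics of (1), or *extremals*, solve

$$\begin{cases} \ \ x'+Ax=H_p(x,p), & x(s)=y,\\ -p'+Ap=H_x(x,p), & p(T)=-\nabla\varphi(x(T)).\end{cases} \tag{4}$$

Optimal trajectories satisfy (4), and we ask when the converse holds. A *shock* occurs when two extremals start from the same $(s,y)$. In mean field control, (4) is the equilibrium system of a potential mean field game, so a shock means that there are several equilibria.

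In finite dimension there is an exact answer. Byrnes and Frankowska [7] showed that differentiability of $V$, uniqueness of optimal trajectories for all initial data, and absence of shocks are equivalent. Caroff and Frankowska [13, Theorem 2.1] start from this result and exclude shocks by means of matrix Riccati equations. The local counterpart is that first conjugate points are limits of points with several minimizers; see [5], [14], [9] and [1, Corollary 8.74].

That theory uses the flow of (4), which parametrizes the extremals and continues them backward in time. A parabolic system (4) has no flow in either direction, and most states are not reached by any trajectory.

In infinite dimension, the link between uniqueness and differentiability was studied in [8]. For mean field control, Briani and Cardaliaguet [6] proved that a minimizer becomes unique and nondegenerate when restricted to a later initial time. Cardaliaguet and Souganidis [12] proved that the data with a unique nondegenerate minimizer form an open dense set on which $V$ is $C^1$. Sharp rates for the particle approximation hold on this *region of strong regularity* [11]. These results concern minimizers and do not exclude other solutions of (4).

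Other solutions are usually excluded by structural hypotheses. Among them are monotonicity [10], displacement convexity [15], convexity after a canonical transformation [4], and sign or smallness conditions on the costate [2]. For a deterministic game that reduces to a static minimization, Graber [16] relates uniqueness of minimizers and of equilibria to displacement convexity.

We show that no such structure is needed. Let $\Sigma$ be the set of initial data with several optimal trajectories. Under the smoothness and boundedness assumptions of Section 2 we prove the following.

- An extremal whose graph avoids $\overline\Sigma$ is globally optimal. In particular, the equivalence of [7] holds for parabolic problems.
- If $H_{pp}$ is positive definite, then at inner states and times $0<s<T$ the value function is $C^\infty$ exactly outside $\overline\Sigma$. In mean field control the inner states are the measures of full support.

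The proofs replace the flow by a local parametrization of extremals. We prescribe finitely many components of the initial costate and the remaining components of the initial state, as in the classical construction of generating functions [3]. A degree argument then shows that optimality is an open property of extremals outside $\overline\Sigma$. It plays the role that invariance of domain has in finite dimension. Conjugate points are excluded without any backward continuation, by showing that a certain quadratic form along the extremals would have both a critical point and a positive forward derivative.

Section 2 contains the assumptions and the main theorems, which are proved in Section 3. Section 4 treats reaction-diffusion equations, the two-dimensional Navier–Stokes equations and mean field games. It ends with an example showing that the restriction to inner states cannot be dropped.

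## 2 Parabolic Hamiltonian Systems and Shocks

Let $X$ be a real Hilbert space and $A\ge0$ a self-adjoint operator in $X$ with compact resolvent. Let $X_\alpha$ be the associated scale of spaces, with norms $\|(I+A)^\alpha x\|$. The scalar product of $X$ extends to a duality between $X_{1/2}$ and $X_{-1/2}$. Set

$$Z=X\times X_{1/2},\qquad Z_-=X_{-1/2}\times X .$$

We call a map *regular* if it is $C^\infty$ and is bounded on bounded sets together with each of its derivatives.

**H₁)** The functions $H:Z\to\mathbf R$ and $\varphi:X_{-1/2}\to\mathbf R$ are regular.

Thus $(H_p,H_x)$ maps $Z$ into $Z_-$, and $\nabla\varphi$ takes values in $X_{1/2}$. An *extremal from* $(s,y)$, where $s<T$, is a mild solution $z=(x,p)\in C([s,T];Z)$ of (4). Its cost is

$$J(s,z)=\varphi(x(T))+\int_s^T\big(\langle p,H_p(z)\rangle-H(z)\big)\,dt .$$

A *Jacobi field* along $z$ is a mild solution $\zeta=(\xi,\eta)\in C([s,T];Z)$ of

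$$\xi'+A\xi=H_p'(z)\zeta,\qquad -\eta'+A\eta=H_x'(z)\zeta,\qquad \eta(T)=-\varphi''(x(T))\xi(T). \tag{5}$$

The extremal is *nondegenerate* if zero is the only Jacobi field with $\xi(s)=0$.

The states range over a convex set $K\subset X$. For $y\in K$ define the linear space

$$D(y)=\{d\in X_{1/2}\ |\ y\pm\varepsilon d\in K\text{ for some }\varepsilon>0\}.$$

A state $y$ is *inner* if $y\in K\cap X_{1/2}$ and $D(y)$ is dense in $X$. We write $K^\circ$ for the set of inner states and put $\Omega=\,]0,T[\,\times K^\circ$. By convexity,

$$y\in K^\circ,\quad d\in X_{1/2},\quad y+2d\in K\quad\Longrightarrow\quad y+d\in K^\circ. \tag{6}$$

The remaining assumptions are as follows.

**H₂)** There is a subspace $D\subset X_{1/2}$, dense in $X$, with the following property. For every extremal from $(s,y)\in[0,T[\,\times K$, every $t_1\in\,]s,T[$ and every $d\in D$, there is $\varepsilon>0$ such that $x(t)\pm\varepsilon d\in K$ on $[t_1,T]$.

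**H₃)** For $(s,y)\in[0,T[\,\times K$, the cost attains a minimum $V(s,y)$ over the extremals from $(s,y)$. The minimizing extremals are called *optimal*. They are bounded in $Z$, uniformly in $s$ and for $y$ in bounded sets. The function $V$ is upper semicontinuous.

**H₄)** For every $R$ there is $c$ such that, for all $s\in[0,T[$, all $y,y'\in K$ of norm at most $R$ and every optimal extremal from $(s,y)$,

$$V(s,y')\le V(s,y)-\langle p(s),y'-y\rangle+c\|y'-y\|^2 .$$

**H₅)** For all $y\in K^\circ$ and $p,\eta\in X_{1/2}$ with $\eta\ne0$, we have $H_{pp}(y,p)(\eta,\eta)>0$.

In Section 4 we verify these assumptions. There $V$ is the value function, and the optimal extremals correspond exactly to the globally optimal trajectories. Define

$$\Sigma=\{(s,y)\in\Omega\ |\ \text{there are at least two optimal extremals from }(s,y)\},$$

and let $\overline\Sigma$ be its closure in $\mathbf R\times X$.

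**Theorem 2.1** *Assume H₁)–H₃). Let $(x,p)$ be an extremal from $(s,y)\in[0,T[\,\times K$ such that $(t,x(t))\notin\overline\Sigma$ for all $t\in\,]s,T[$. Then it is optimal.*

Differentiability of $V(s,\cdot)$ is meant in the Fréchet sense, relative to $K$. A function is *smooth near* a point if it is locally the restriction of a $C^\infty$ function on an open subset of $\mathbf R\times X$.

**Theorem 2.2** *Assume H₁)–H₅). For $(s_0,y_0)\in\Omega$ the following are equivalent:*

*i) $(s_0,y_0)\notin\overline\Sigma$;*

*ii) the optimal extremal from $(s_0,y_0)$ is unique and nondegenerate;*

*iii) $V$ is smooth near $(s_0,y_0)$.*

**Theorem 2.3** *Under H₁)–H₄) the following are equivalent:*

*i) $V(s,\cdot)$ is differentiable at $y$ for every $(s,y)\in\Omega$;*

*ii) exactly one optimal extremal starts from each point of $\Omega$;*

*iii) exactly one extremal starts from each point of $\Omega$.*

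*They imply*

*iv) every extremal starting from $[0,T[\,\times K$ is optimal.*

*If H₅) also holds, then i)–iv) are all equivalent to*

*v) $V$ is smooth near every point of $\Omega$.*

## 3 Properties of Extremals

Assumptions H₁)–H₃) are in force throughout this section.

### 3.1 Compactness and Unique Continuation

We use the familiar device of rescaling time [17]. Put $\theta=T-s$ and $t=s+\theta\tau$. An extremal then becomes a point $(s,z)$ of $\mathbf R\times\mathcal Z$, where $\mathcal Z=C([0,1];Z)$, and convergence of extremals refers to this space. System (4) becomes $z=\Gamma(s,y,z)$, where the two components of $\Gamma(s,y,z)(\tau)$ are

$$e^{-\theta\tau A}y+\theta\int_0^\tau e^{-\theta(\tau-\sigma)A}H_p(z(\sigma))\,d\sigma,$$

$$-e^{-\theta(1-\tau)A}\nabla\varphi(x(1))+\theta\int_\tau^1e^{-\theta(\sigma-\tau)A}H_x(z(\sigma))\,d\sigma .$$

Outside these formulas we keep the original time variable, so $z(s)$ is the initial value of $z$.

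**Lemma 3.1** *a) $\Gamma$ and $J$ are $C^\infty$ for $s<T$, and $\partial_z\Gamma$ is a compact operator.*

*b) Let $(s_k,y_k)\to(s,y)$ in $[0,T[\,\times K$, and let $z_k$ be optimal from $(s_k,y_k)$. Then a subsequence converges to an optimal extremal from $(s,y)$.*

*c) For every $R$ there is $\delta>0$ such that, if $T-s\le\delta$, at most one extremal from $(s,y)$ is bounded by $R$ in $Z$.*

*d) Every extremal satisfies $x(t)\in X_{1/2}$ for $s<t<T$.*

**Proof** — For $\alpha\ge0$ and $j\ge0$ the spectral theorem gives, locally uniformly in $\theta>0$,

$$\|(I+A)^\alpha(\tau A)^je^{-\theta\tau A}\|\le C\tau^{-\alpha},\qquad 0<\tau\le1. \tag{7}$$

So the linear operators occurring in $\Gamma$ depend smoothly on $\theta$ in operator norm. With H₁) this proves smoothness.

The two integral operators act from $C([0,1];X_{\alpha-1/2})$ to $C([0,1];X_\alpha)$, for $\alpha=0$ and $\alpha=1/2$. Their projections on finitely many eigenspaces of $A$ are compact by Ascoli's theorem. These projections converge in norm, because

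$$\int_0^1\sup_{\lambda\ge n}(1+\lambda)^{1/2}e^{-\theta\sigma\lambda}\,d\sigma\to0\qquad(n\to\infty).$$

Hence the integral operators are compact. The embedding $X\subset X_{-1/2}$ is compact too, which takes care of the term containing $\varphi$. This proves a).

In b) the $z_k$ are bounded by H₃). By the compactness just shown, a subsequence converges to an extremal $z$ from $(s,y)$. Along it, $J(s,z)=\lim V(s_k,y_k)\le V(s,y)$, so $z$ is optimal.

For two extremals as in c), we have in the uniform norms

$$\|x_1-x_2\|\le C_R\sqrt\theta\,\|z_1-z_2\|,\qquad \|p_1-p_2\|\le C_R\|x_1-x_2\|+C_R\sqrt\theta\,\|z_1-z_2\|.$$

This gives c).

Finally, (7) implies that $z$ is locally Hölder continuous from $]s,T[$ to $Z$. Hence $H_p(z)$ is locally Hölder continuous in $X_{-1/2}$. A mild solution with such a right-hand side takes values in the domain of the generator [17, Theorem 3.2.2]. The domain of $A$ in $X_{-1/2}$ is $X_{1/2}$, which proves d). □

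The next lemma is of Lions–Malgrange type [18]. Its use for mean field game systems goes back to [6]. Set $\mathcal A(\xi,\eta)=(-A\xi,A\eta)$.

**Lemma 3.2** *Let $\zeta\in C([s,T];Z)$ be a mild solution of $\zeta'=\mathcal A\zeta+g$, where $g\in C([s,T];Z_-)$ and $\|g(t)\|_{Z_-}\le C\|\zeta(t)\|_Z$. If $\zeta(s)=0$, then $\zeta=0$.*

By H₁), the lemma applies to Jacobi fields and to differences of extremals.

**Proof** — It suffices to show that $\zeta$ vanishes on a right neighborhood of any $a\in[s,T[$ with $\zeta(a)=0$. Choose $0<\delta\le T-a$ with $8\delta C^2\le1$, and put $\phi(t)=k(a+\delta-t)^2/2$.

Let $w$ be a scalar $C^1$ function vanishing at $a$ and $a+\delta$, and let $\lambda\in\mathbf R$. With $v=e^\phi w$, integration by parts on $[a,a+\delta]$ gives

$$\int e^{2\phi}(w'-\lambda w)^2=\int \Big(v'^2+\big((\lambda+\phi')^2+k\big)v^2\Big).$$

Since $|\phi'|\le k\delta$, for $k$ large, independently of $\lambda$, we have

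$$1+|\lambda|\le1+k\delta+\frac1{4\delta}+\delta(\lambda+\phi')^2\le2\delta\big((\lambda+\phi')^2+k\big).$$

Let $\chi$ be a smooth function equal to $1$ on $[a,a+\delta/2]$ and to $0$ at $a+\delta$. Apply the two formulas to the components of $\chi\zeta$ in an orthonormal eigenbasis of $\mathcal A$ in $Z_-$. Summing, we get

$$\int e^{2\phi}\|\chi\zeta\|_Z^2\le2\delta\int e^{2\phi}\|\chi g+\chi'\zeta\|_{Z_-}^2\le\frac12\int e^{2\phi}\|\chi\zeta\|_Z^2+C'e^{2\phi(a+\delta/2)},$$

with $C'$ independent of $k$. Letting $k\to\infty$ shows that $\zeta=0$ on $[a,a+\delta/2]$. □

**Lemma 3.3** *Assume H₄) and let $(s,y)\in\Omega$. Then $V(s,\cdot)$ is differentiable at $y$ if and only if $(s,y)\notin\Sigma$.*

**Proof** — Suppose $V(s,\cdot)$ has gradient $\pi$ at $y$. Applying H₄) in the directions $\pm d$, for $d\in D(y)$, shows that every optimal extremal has $p(s)=-\pi$. By Lemma 3.2 there is only one.

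Conversely, let $(x,p)$ be the only optimal extremal from $(s,y)$, and let $(\tilde x,\tilde p)$ be optimal from $(s,y')$. Using H₄) at both points,

$$|V(s,y')-V(s,y)+\langle p(s),y'-y\rangle|\le\|\tilde p(s)-p(s)\|\,\|y'-y\|+c\|y'-y\|^2 .$$

By Lemma 3.1 b), $\tilde p(s)\to p(s)$ as $y'\to y$. □

### 3.2 Reduction to Mixed Boundary Conditions

Two Jacobi fields along the same extremal satisfy

$$\frac d{dt}\langle\eta_1,\xi_2\rangle=H_{pp}(z)(\eta_1,\eta_2)-H_{xx}(z)(\xi_1,\xi_2). \tag{8}$$

To see this, project (5) on finitely many eigenspaces of $A$. The terms containing $A$ cancel, and one passes to the limit in the integrated identity. Both the right-hand side of (8) and the terminal value $-\varphi''(x(T))(\xi_1(T),\xi_2(T))$ are symmetric in the two fields. Therefore

$$\langle\eta_1(t),\xi_2(t)\rangle=\langle\eta_2(t),\xi_1(t)\rangle\qquad\text{for all }t. \tag{9}$$

Fix an extremal $z_0$ from $(s_0,y_0)$, and let $N$ be the space of Jacobi fields with $\xi(s_0)=0$. It is the kernel of $I-\partial_z\Gamma$, so it has finite dimension. By Lemma 3.2, the map $\zeta\mapsto\eta(s_0)$ is injective on $N$.

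Let $E\subset X$ be a finite dimensional subspace with orthogonal projection $\Pi$. We call $E$ *adapted* to $z_0$ if $\zeta\mapsto\Pi\eta(s_0)$ is a bijection from $N$ onto $E$. Every dense subspace of $X$ contains an adapted $E$: take the span of vectors close to a basis of $\{\eta(s_0)\,|\,\zeta\in N\}$. For adapted $E$, set

$$W(x,p)=(I-\Pi)x+\Pi p\in X,\qquad w_0=Wz_0(s_0).$$

**Lemma 3.4** *There are an open neighborhood $\mathcal N$ of $(s_0,z_0)$ in $\mathbf R\times\mathcal Z$ and a $C^\infty$ map $\hat z$, from a neighborhood of $(s_0,w_0)$ in $\mathbf R\times X$ to $\mathcal Z$, such that:*

*a) $z=\hat z(s,w)$ is an extremal on $[s,T]$ with $Wz(s)=w$;*

*b) every extremal $(s,z)\in\mathcal N$ equals $\hat z(s,Wz(s))$;*

*c) for $a\in X$, $\partial_w\hat z(s,w)a$ is the only Jacobi field $\zeta$ along $\hat z(s,w)$ with $W\zeta(s)=a$.*

**Proof** — The extremals with $Wz(s)=w$ correspond to the solutions $(z,e)\in\mathcal Z\times E$ of

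$$z-\Gamma(s,(I-\Pi)w+e,z)=0,\qquad\Pi(p(s)-w)=0,$$

where necessarily $e=\Pi x(s)$. The derivative of this system with respect to $(z,e)$ is the identity plus a compact operator.

At the base point, an element of its kernel is a Jacobi field $\zeta$ with $\xi(s_0)\in E$ and $\Pi\eta(s_0)=0$. By (9), $\langle\eta_1(s_0),\xi(s_0)\rangle=0$ for every $\zeta_1\in N$. Since $\Pi\eta_1(s_0)$ ranges over all of $E$, we get $\xi(s_0)=0$. Then $\zeta\in N$ and $\Pi\eta(s_0)=0$, so $\zeta=0$.

The derivative is therefore invertible at the base point and nearby. The implicit function theorem gives a)–c). □

If $z_0$ is nondegenerate, then $E=\{0\}$ and $w$ is simply the initial state.

### 3.3 Optimality of Neighboring Extremals

**Proposition 3.5** *Let $z_0$ be optimal from $(s_0,y_0)$ and let $E$ be adapted to it. For $k\ge1$ let $z_k$ be extremals from $(s_k,y_k)$ with $(s_k,z_k)\to(s_0,z_0)$. Suppose that for some $\rho>0$,*

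$$(s_k,y_k+e)\in\Omega\setminus\Sigma\qquad\text{for all }k\ge0\text{ and all }e\in E\text{ with }\|e\|\le\rho. \tag{10}$$

*Then $z_k$ is optimal for all large $k$.*

**Proof** — Let $B_\rho$ be the closed ball of radius $\rho$ in $E$. For $e\in B_\rho$, let $z_k^e=(x_k^e,p_k^e)$ be the optimal extremal from $(s_k,y_k+e)$.

By Lemma 3.1 b), the optimal extremal depends continuously on the initial data in $\Omega\setminus\Sigma$. So $z_k^e$ is continuous in $e$ and tends to $z_0^e$ uniformly on $B_\rho$. We have $z_0^0=z_0$. After decreasing $\rho$ and discarding finitely many $k\ge1$, all the $(s_k,z_k^e)$ and $(s_k,z_k)$ lie in $\mathcal N$.

Define $g_k:B_\rho\to E$ by

$$g_k(e)=Wz_k^e(s_k)-Wz_k(s_k)=\Pi\big(p_k^e(s_k)-p_k(s_k)\big).$$

If $g_k(e)=0$, then $z_k=z_k^e$ by Lemma 3.4 b), and so $z_k$ is optimal. It remains to show that $g_k$ has a zero for large $k$. This is obvious if $E=\{0\}$.

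Otherwise, observe that $g_0(0)=0$ and that $g_0$ is injective. Indeed, $g_0(e)=g_0(e')$ implies $z_0^e=z_0^{e'}$, and hence $e=e'$. The homotopy

$$g_0\Big(\frac e{1+\tau}\Big)-g_0\Big(\frac{-\tau e}{1+\tau}\Big),\qquad0\le\tau\le1,$$

has no zero on $\partial B_\rho$ and joins $g_0$ to an odd map. By Borsuk's theorem, the Brouwer degree of $g_0$ at $0$ is odd. Since $g_k\to g_0$ uniformly, $g_k$ has the same degree for large $k$, and thus has a zero. □

**Proof of Theorem 2.1** — By H₂) and Lemma 3.1 d), $x(t)\in K^\circ$ for $s<t<T$. Let $S$ be the set of $t\in[s,T[$ for which the restriction of $z=(x,p)$ to $[t,T]$ is optimal.

The optimal extremals from the points $(t,x(t))$ are uniformly bounded. By Lemma 3.1 c), $S$ contains all $t$ close to $T$. The cost of the restriction is continuous in $t$ and $V$ is upper semicontinuous, so $S$ is closed in $[s,T[$.

Let $t_0\in S$ with $t_0>s$, and let $t_k\to t_0$. Choose $E\subset D$ adapted to the restriction of $z$ to $[t_0,T]$. By H₂) and convexity, there is $\rho>0$ such that $x(t)+2e\in K$ for $t$ near $t_0$ and $e\in E$ with $\|e\|\le\rho$. By (6), $(t,x(t)+e)\in\Omega$. Since $(t_0,x(t_0))\notin\overline\Sigma$, these points are outside $\Sigma$ when $\rho$ and $|t-t_0|$ are small.

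Proposition 3.5, applied to the restrictions of $z$ to $[t_k,T]$, gives $t_k\in S$ for large $k$. So $S\,\cap\,]s,T[$ is nonempty, open and closed in $]s,T[$. It therefore equals $]s,T[$, and $s\in S$ by closedness. □

### 3.4 Absence of Conjugate Points

**Proposition 3.6** *Assume H₄) and H₅), and let $z_0$ be an extremal from $(s_0,y_0)\in\Omega$. Suppose that for every finite dimensional subspace $F\subset D(y_0)$, all extremals sufficiently close to $(s_0,z_0)$ with initial state in $y_0+F$ are optimal. Then $z_0$ is nondegenerate.*

**Proof** — Let $\zeta_0=(\xi_0,\eta_0)\in N$. Choose an adapted $E\subset D(y_0)$ and set $a_0=W\zeta_0(s_0)$. Let $c$ be the constant of H₄) for $R=\|y_0\|+1$. Adding the inequalities H₄) for two optimal extremals with the same initial time $s$ and initial states near $y_0$, we obtain

$$\langle p_1(s)-p_2(s),x_1(s)-x_2(s)\rangle+2c\|x_1(s)-x_2(s)\|^2\ge0. \tag{11}$$

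Define the $C^\infty$ function

$$q(s,w,a)=\langle\eta(s),\xi(s)\rangle+2c\|\xi(s)\|^2,\qquad\text{where }(\xi,\eta)=\partial_w\hat z(s,w)a .$$

Since $\xi_0(s_0)=0$, it vanishes at $(s_0,w_0,a_0)$.

*Step 1: this point is critical for $q$.* Let $F$ be finite dimensional with $E\subset F\subset D(y_0)$. If $w\in w_0+F$, the initial state of $\hat z(s,w)$ lies in $y_0+F$. So $\hat z(s,w)$ is optimal for all $(s,w)\in\mathbf R\times(w_0+F)$ near $(s_0,w_0)$.

For $a\in F$, apply (11) to $\hat z(s,w+ha)$ and $\hat z(s,w)$, divide by $h^2$ and let $h\to0$. This gives $q(s,w,a)\ge0$. Since $a_0\in E\subset F$, the restriction of $q$ to $\mathbf R\times(w_0+F)\times F$ has a local minimum at $(s_0,w_0,a_0)$.

The union of the spaces $F$ is dense in $X$, so the full derivative of $q$ vanishes at this point. Hence, nearby,

$$|q(s,w,a)|\le C\big(|s-s_0|^2+\|w-w_0\|^2+\|a-a_0\|^2\big). \tag{12}$$

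*Step 2: displacement along the extremal.* For small $\varepsilon>0$ set

$$w_\varepsilon=Wz_0(s_0+\varepsilon),\qquad a_\varepsilon=W\zeta_0(s_0+\varepsilon).$$

We claim that

$$\|w_\varepsilon-w_0\|+\|a_\varepsilon-a_0\|=o(\sqrt\varepsilon). \tag{13}$$

The operators

$$\varepsilon^{-1/2}(e^{-\varepsilon A}-I):X_{1/2}\to X,\qquad \varepsilon^{1/2}e^{-\varepsilon A}:X_{-1/2}\to X$$

are uniformly bounded and tend strongly to zero as $\varepsilon\to0$. Thus they tend to zero uniformly on compact sets. With $z_0=(x_0,p_0)$ we have

$$x_0(s_0+\varepsilon)-y_0=(e^{-\varepsilon A}-I)y_0+\int_0^\varepsilon e^{-\sigma A}H_p(z_0(s_0+\varepsilon-\sigma))\,d\sigma,$$

$$p_0(s_0)-p_0(s_0+\varepsilon)=(e^{-\varepsilon A}-I)p_0(s_0+\varepsilon)+\int_0^\varepsilon e^{-\sigma A}H_x(z_0(s_0+\sigma))\,d\sigma .$$

Here $y_0\in X_{1/2}$, and $p_0$, $H_p(z_0)$, $H_x(z_0)$ are continuous with values in $X_{1/2}$, $X_{-1/2}$, $X$ respectively. So both differences are $o(\sqrt\varepsilon)$ in $X$. The same argument applies to the solution $\zeta_0$ of (5), because $\xi_0(s_0)=0$. This proves (13).

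*Step 3: conclusion.* By Lemma 3.4 b) and c), the restrictions of $z_0$ and $\zeta_0$ to $[s_0+\varepsilon,T]$ are $\hat z(s_0+\varepsilon,w_\varepsilon)$ and $\partial_w\hat z(s_0+\varepsilon,w_\varepsilon)a_\varepsilon$. By Step 2, $\|\xi_0(s_0+\varepsilon)\|^2=o(\varepsilon)$. Therefore (8) yields

$$q(s_0+\varepsilon,w_\varepsilon,a_\varepsilon)=\varepsilon\,H_{pp}(z_0(s_0))\big(\eta_0(s_0),\eta_0(s_0)\big)+o(\varepsilon).$$

By (12) and (13), the left-hand side is $o(\varepsilon)$. Now H₅) gives $\eta_0(s_0)=0$, and Lemma 3.2 gives $\zeta_0=0$. □

**Proof of Theorem 2.2** — Assume i), and let $z_0$ be the unique optimal extremal from $(s_0,y_0)$. Let $E\subset D(y_0)$ be adapted, and let $F\subset D(y_0)$ be finite dimensional. By (6) and i), a neighborhood of $(s_0,y_0)$ in $\mathbf R\times(y_0+E+F)$ is contained in $\Omega\setminus\Sigma$. So any sequence of extremals converging to $(s_0,z_0)$ with initial states in $y_0+F$ satisfies (10), for some $\rho>0$, once finitely many terms are dropped. Propositions 3.5 and 3.6 give ii).

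Assume ii), so that $E=\{0\}$. By Lemma 3.1 b), every optimal extremal from a point $(s,y)$ close to $(s_0,y_0)$ lies in $\mathcal N$. It therefore equals $\hat z(s,y)$. Hence $V(s,y)=J(s,\hat z(s,y))$, which proves iii).

Finally, iii) implies i) by Lemma 3.3. □

**Proof of Theorem 2.3** — Statements i) and ii) are equivalent by Lemma 3.3. Statement ii) means that $\Sigma=\emptyset$, so it implies iv) by Theorem 2.1, and then iii). Clearly iii) implies ii).

Now assume H₅) and iv). By Proposition 3.6, an extremal from any $(s_0,y_0)\in\Omega$ is nondegenerate. The nearby extremals $\hat z(s,y)$ with $y\in K$ are optimal by iv). So $V(s,y)=J(s,\hat z(s,y))$ near $(s_0,y_0)$, which gives v). Statement v) implies i). □

## 4 Applications

### 4.1 Semilinear Parabolic Systems

Consider problem (2), (3) with $u\in L^2(s,T;U)$, where $U$ is a Hilbert space. We assume:

**h₁)** The maps $f:X\to X_{-1/2}$, $l:X\to\mathbf R$ and $\varphi:X_{-1/2}\to\mathbf R$ are regular, $l$ and $\varphi$ are bounded below, and $B\in L(U,X_{-1/2})$.

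**h₂)** The mild solution of (3) exists on $[s,T]$. It is bounded in $C([s,T];X)$, uniformly for $s\in[0,T[$ and for $(y,u)$ in bounded sets.

**Theorem 4.1** *Under h₁) and h₂), Theorems 2.1 and 2.3 apply to problem (2), (3), with $K=X$ and $K^\circ=X_{1/2}$. In particular, if the optimal control is unique for every $(s,y)\in\,]0,T[\,\times X_{1/2}$, then every solution of (4) with $(s,y)\in[0,T[\,\times X$ gives a globally optimal control $u=B^\star p$. If $B$ has dense range in $X_{-1/2}$, then H₅) holds and Theorem 2.2 applies as well.*

**Proof** — The Hamiltonian is

$$H(x,p)=\langle p,f(x)\rangle+\frac12\|B^\star p\|^2-l(x).$$

Assumptions H₁) and H₂) are immediate. The last assertion follows from $H_{pp}(\eta,\eta)=\|B^\star\eta\|^2$.

Let $\mathcal J(s,y,u)$ denote the cost (2). Convolution with $e^{-tA}$ is bounded from $L^2(s,T;X_{-1/2})$ to $C([s,T];X)$. By h₂), the implicit function theorem and the singular Gronwall lemma [17], $\mathcal J$ is smooth in $(y,u)$. Its derivatives up to order two are bounded on bounded sets, uniformly in $s$. It is also continuous in $(s,y)$ for fixed $u\in L^2(0,T;U)$. We have

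$$\nabla_u\mathcal J=u-B^\star p,\qquad\nabla_y\mathcal J=-p(s),$$

where $p$ solves

$$-p'+Ap=f'(x)^\star p-\nabla l(x),\qquad p(T)=-\nabla\varphi(x(T)).$$

So the extremals correspond bijectively to the critical points of $\mathcal J(s,y,\cdot)$, and there $J=\mathcal J$.

By Ekeland's principle there is a minimizing sequence with $u_k-B^\star p_k\to0$. It is bounded in $L^2$. Hence $x_k$ and $p_k$ are bounded in $C([s,T];X)$ and $C([s,T];X_{1/2})$. As in Lemma 3.1, the $p_k$ are relatively compact in the latter space. So a subsequence of $u_k$ converges to an optimal control, and $V$ is the value function.

Comparison with $u=0$ bounds the optimal controls, and therefore the optimal extremals. As an infimum of continuous functions, $V$ is upper semicontinuous. This proves H₃). Finally, H₄) is Taylor's formula for $\mathcal J(s,\cdot,u)$, with $u$ optimal at $(s,y)$. □

We give two examples. In both, $l$ and $\varphi$ may be squared $L^2$ distances to fixed targets.

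*Reaction-diffusion.* Consider $x_t=\Delta x+x-x^3+\mathbf 1_\omega u$ with Dirichlet conditions on a smooth bounded domain of dimension at most three. Take $X=H^1_0$, $X_{-1/2}=L^2$ and $U=L^2(\omega)$. Then h₂) is the energy estimate. The control region $\omega$ is arbitrary, and H₅) holds when it is the whole domain.

*Navier–Stokes on the two-dimensional torus.* Let $X$ be the space of divergence-free $H^2$ fields with zero mean. Let $A$ be the Stokes operator, and let $f(x)$ be the Leray projection of $-(x\cdot\nabla)x$. Then $X_{-1/2}$ is the corresponding $H^1$ space, and h₂) is the classical global regularity estimate [19]. Any $B\in L(U,X_{-1/2})$ is allowed, including finitely many smooth actuators.

### 4.2 Mean Field Control and Potential Mean Field Games

From now on $x$ denotes a point of $\mathbf T^d=(\mathbf R/2\pi\mathbf Z)^d$, and $dx$ is the normalized Lebesgue measure. Let $\mathcal P$ be the set of probability measures on $\mathbf T^d$, and $\mathcal P_+$ the set of those with full support. Consider the problem

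$$\text{minimize }\int_s^T\Big(\int L(x,\alpha(t,x))\,m(t,dx)+\mathcal F(m(t))\Big)dt+\mathcal G(m(T)) \tag{14}$$

over the pairs $(m,\alpha)$ with $\partial_tm-\Delta m+\operatorname{div}(m\alpha)=0$ and $m(s)=m_0\in\mathcal P$. Here $L(x,\cdot)$ is convex. We assume:

**m₁)** The function $h(x,q)=\sup_\alpha\,(-\alpha\cdot q-L(x,\alpha))$ is $C^\infty$, with $C^{-1}I\le h_{qq}\le CI$ and $|h_x|\le C(1+|q|)$.

**m₂)** The functions $\mathcal F$ and $\mathcal G$ are defined on distributions and are regular on $H^{-r}(\mathbf T^d)$ for every $r\ge0$.

Assumption m₂) covers interaction energies with smooth kernels, and smooth functions of finitely many smooth moments. Denote the derivatives of $\mathcal F$ and $\mathcal G$ by $F(x,m)$ and $G(x,m)$. The mean field game system is

$$\begin{cases}-\partial_tu-\Delta u+h(x,\nabla u)=F(x,m(t)), & u(T)=G(\cdot,m(T)),\\ \ \ \partial_tm-\Delta m-\operatorname{div}\big(m\,h_q(x,\nabla u)\big)=0, & m(s)=m_0 .\end{cases} \tag{15}$$

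We use two known facts.

1. Problem (14) has a minimizer. For every minimizer there is $u$ such that $(u,m)$ solves (15) and $\alpha=-h_q(x,\nabla u)$. See [6, Proposition 3.1] and [12, Section 1].
2. For $s<t<T$, the restriction of a minimizer to $[t,T]$ is the only minimizer from $(t,m(t))$. Moreover, the linearization of (15) on $[t,T]$, with zero initial perturbation of $m$, has only the zero solution. See [6, Proposition 3.2 and Theorem 4.3].

Let $\Omega=\,]0,T[\,\times\mathcal P_+$, and let $\Sigma\subset\Omega$ be the set of data with several minimizers. Its closure is taken for weak convergence of measures. Smoothness in $m$ refers to $H^{-r}$, for any integer $r>d/2+2$.

**Theorem 4.2** *Assume m₁) and m₂).*

*a) A solution of (15) is a minimizer of (14) if and only if $(t,m(t))\notin\overline\Sigma$ for all $t\in\,]s,T[$.*

*b) A point of $\Omega$ has a unique nondegenerate minimizer if and only if it lies outside $\overline\Sigma$. These are exactly the points of $\Omega$ near which the value function is smooth.*

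*c) The following are equivalent:*

- *the minimizer of (14) is unique for every $(s,m_0)\in\Omega$;*
- *the solution of (15) is unique for every $(s,m_0)\in\Omega$;*
- *for every $(s,m_0)\in[0,T[\,\times\mathcal P$, all solutions of (15) are minimizers.*

*When these hold, $\mathcal U(s,\cdot,m_0):=u(s,\cdot)\in H^{r+1}$ is smooth near every point of $\Omega$. It satisfies there the master equation*

$$-\partial_t\mathcal U-\Delta_x\mathcal U+h(x,\nabla_x\mathcal U)-\int\Big(\Delta_{x'}\frac{\delta\mathcal U}{\delta m}-h_q\big(x',\nabla\mathcal U(t,x',m)\big)\cdot\nabla_{x'}\frac{\delta\mathcal U}{\delta m}\Big)m(dx')=F(x,m), \tag{16}$$

*where $\frac{\delta\mathcal U}{\delta m}$ is evaluated at $(t,x,m,x')$.*

**Proof** — Let $X$ be the space of distributions in $H^{-r}$ with zero mass. Take $A=-\Delta$ and $K=\mathcal P-dx$. Then $K\subset X_{1/2}$, and the norm of $X$ induces weak convergence on $K$.

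If $m\in\mathcal P_+$, then $D(m-dx)$ contains $\psi m$ for every smooth $\psi$ with $\int\psi\,dm=0$. A function in $H^r$ annihilating all these measures is constant, so $m-dx$ is inner. If $m\notin\mathcal P_+$, a nonconstant smooth function vanishing on its support annihilates $D(m-dx)$. Thus $K^\circ=\mathcal P_+-dx$.

Represent a costate by the linear functional it defines. The costate space $X_{1/2}$ then becomes $H^{r+1}/\mathbf R$, on which $A$ still acts as $-\Delta$. Put $p=-u$ and

$$H(m-dx,-u)=\langle m,h(\cdot,\nabla u)\rangle-\mathcal F(m),\qquad\varphi(m-dx)=\mathcal G(m).$$

Since $r>d/2$, the map $u\mapsto h(\cdot,\nabla u)$ is regular from $H^{r+1}$ to $H^r$. So H₁) holds. System (4) is (15) with $u$ taken modulo functions of time, and the mean of $u$ is recovered by integrating the first equation.

Along an extremal from $K$, the curve $m$ is the unique solution of a linear Fokker–Planck equation whose drift is $C^2$ in $x$. It is therefore a curve of probability measures with a continuous positive density for $t>s$. This gives H₂), with $D$ the space of smooth functions of zero mean.

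Conversely, let $m\in C([s,T];\mathcal P)$ be given. By m₂), the data of the first equation in (15) are bounded in every Sobolev space, independently of $m$. The maximum principle and the bound on $h_x$ bound $\nabla u$ uniformly. The Moser inequality then gives

$$\|h(\cdot,\nabla u)\|_{H^r}\le C(1+\|u\|_{H^{r+1}}).$$

By the singular Gronwall lemma, the unique solution $u$ is bounded in $C([s,T];H^{r+1})$, uniformly in $s$ and $m$. So the solutions of (15) are exactly the extremals from $K$. They are uniformly bounded and are determined by $m$.

For an extremal, $J$ is the cost (14) of $\alpha=-h_q(x,\nabla u)$. By fact 1, $V$ is the value function and the optimal extremals are the minimizers.

Now keep an optimal feedback $\alpha$ fixed, and let $\tilde m$ be the trajectory it generates from $(s,\tilde m_0)$. Then

$$\sup_t\|\tilde m(t)-m(t)\|_X\le C\|\tilde m_0-m_0\|_X.$$

Moreover, $-\partial_tu-\Delta u-\alpha\cdot\nabla u=L(x,\alpha)+F(x,m(t))$. By duality and Taylor's formula, the cost changes by

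$$\langle\tilde m_0-m_0,u(s)\rangle+O(\|\tilde m_0-m_0\|_X^2).$$

This proves H₄). If $\alpha$ is extended to earlier times by $\alpha(s,\cdot)$, its cost is continuous in the initial time and measure. Hence $V$ is upper semicontinuous, and H₃) holds. Finally,

$$H_{pp}(\eta,\eta)=\int h_{qq}(x,\nabla u)\nabla\eta\cdot\nabla\eta\;dm$$

is positive for $m\in\mathcal P_+$ and nonconstant $\eta$. This is H₅).

Theorems 2.1–2.3 now give the "if" part of a), statement b), and the equivalences in c). The "only if" part of a) follows from fact 2 and b).

Under the conditions in c), the extremal depends smoothly on $(s,m_0)$ by Lemma 3.4, and hence so does $\mathcal U$. By uniqueness, $\mathcal U(t,\cdot,m(t))=u(t,\cdot)$. Since $r>d/2+2$, the curve $m$ is $C^1$ in $H^{-r}$ up to $t=s$. Differentiating at $t=s$ and using (15) gives (16). □

### 4.3 Loss of Regularity at a Dirac Mass

Uniqueness of equilibria does not imply that $\mathcal U$ is regular on all of $\mathcal P$, even at times strictly between $0$ and $T$.

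**Theorem 4.3** *Let $d=1$, $T>\log4$, $h(x,q)=q^2$ and $\mathcal F=0$. There is $g\in C^\infty(\mathbf R)$ such that, for $\mathcal G(m)=-g(\langle m,\cos\rangle)$, system (15) has exactly one solution for every $(s,m_0)\in[0,T[\,\times\mathcal P$, but for some $c_0>0$ and all small $\varepsilon>0$,*

$$\big|\mathcal U(T-\log4,\,0,\,(1-\varepsilon)\delta_0+\varepsilon\,dx)-\mathcal U(T-\log4,\,0,\,\delta_0)\big|\ge c_0\sqrt\varepsilon .$$

**Proof** — Set $\Lambda(\theta,x,a)=\log\big(e^{\theta\Delta}e^{a\cos}\big)(x)$. By the Cole–Hopf formula, the first equation of (15) with terminal value $-a\cos$ has the solution $u(t,x)=-\Lambda(T-t,x,a)$.

The function $\Lambda_a(T-t,x,a)$ solves the equation dual to the second equation of (15), with terminal value $\cos$. Hence $\langle m(T),\cos\rangle=\langle m_0,\Lambda_a(\theta,\cdot,a)\rangle$, where $\theta=T-s$. So the solutions of (15) correspond bijectively to the roots of

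$$\Psi(c)=c-\langle m_0,\Lambda_a(\theta,\cdot,g'(c))\rangle .$$

Since $|\Lambda_a|\le1$, roots exist and lie in $[-1,1]$.

Put $\kappa=15/32$, $\Theta=\Lambda_{aa}+\kappa\Lambda_a$ and $b=e^{-\theta}\cos x$. At $a=0$ we have

$$\Lambda_a=b,\qquad \Lambda_{aa}=\frac12+\frac12e^{-4\theta}\cos2x-b^2.$$

Therefore, with $M_0=285/512$,

$$\Theta(\theta,x,0)=M_0-\frac12e^{-4\theta}\sin^4x-\frac12\Big(b-\frac14\Big)^2\Big(\frac{29}{16}-\frac b2-b^2\Big).$$

The last factor is at least $5/16$. Let $\theta_0=\log4$ and $\varrho=|\theta-\theta_0|+x^2$. It follows that for some $c_1>0$,

$$\Theta(\theta,x,0)\le M_0-c_1\varrho^2\qquad\text{on }[0,T]\times[-\pi,\pi]. \tag{17}$$

Since $\Theta$ is smooth and even in $x$, we have $\Theta_a(\theta,x,0)=M_1+O(\varrho)$ for a constant $M_1$. With (17) and Young's inequality, this yields a constant $M_2$ such that $\Theta\le M_0+M_1a+M_2a^2$ for $|a|\le1$. Set

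$$R(c,a)=M_0+M_1a+M_2a^2-\kappa c.$$

Integrating against $m_0$ gives

$$\langle m_0,\Lambda_{aa}\rangle\le R(\langle m_0,\Lambda_a\rangle,a),\qquad|a|\le1. \tag{18}$$

For $a=0$, equality holds exactly when $(\theta,m_0)=(\theta_0,\delta_0)$. Note that $R(1/4,0)>0$.

Let $\beta:\mathbf R\to[0,1]$ be smooth, equal to $1$ at $1/4$ and nowhere else, and supported in a short interval. Define $g'$ by

$$g''(c)=\frac{\beta(c)}{R(c,g'(c))},\qquad g'(1/4)=0,$$

with $g''=0$ outside this interval. If the interval is short enough, the denominator stays positive on it and $|g'|\le1$.

By (18), every root $c$ satisfies $\Psi'(c)\ge1-\beta(c)$. Moreover, $\Psi'$ vanishes at a root exactly when $c=1/4$ and $(\theta,m_0)=(\theta_0,\delta_0)$. For all other data, $\Psi'>0$ at every root, so the root is unique.

For $(\theta_0,\delta_0)$, the number $1/4$ is a root. Suppose there were another root $c^*$. It would be simple, so for $m_0=\delta_0$ and $\theta\ne\theta_0$ near $\theta_0$ the unique root would be near $c^*$. Then $\Psi(1/4)$ would have the sign of $1/4-c^*$ for all these $\theta$. But $\Psi(1/4)=1/4-e^{-\theta}$ changes sign at $\theta_0$. So the root is unique for all data.

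Finally, take $\theta=\theta_0$ and $m_0=(1-\varepsilon)\delta_0+\varepsilon\,dx$, and let $c_\varepsilon$ be the root. By uniqueness, $c_\varepsilon\to1/4$. We have $\Psi(1/4)=\varepsilon/4$ and $\Psi'(1/4)=O(\varepsilon)$, so

$$\frac\varepsilon4\le C\Big(\varepsilon\,\big|c_\varepsilon-\tfrac14\big|+\big|c_\varepsilon-\tfrac14\big|^2\Big).$$

Thus $|c_\varepsilon-1/4|$ is at least a constant multiple of $\sqrt\varepsilon$. The conclusion follows, since

$$\mathcal U(T-\theta_0,0,m_0)=-\Lambda(\theta_0,0,g'(c_\varepsilon)),\qquad\Lambda_a(\theta_0,0,0)=\frac14,\qquad g''(1/4)>0.\quad\square$$
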